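\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{An Exact $\pi/2$ Theorem with Equality at Every Odd Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the level-1 Fourier coefficients of every function
$f:\{\pm1\}^n\to[-1,1]$ satisfy
$\E(\sum_i\hf_i^{\,2}Z_i^2)^{1/2}\le\sqrt{2/\pi}$, where the $Z_i$ are
independent standard Gaussians. The inequality has no error term and no
smallness assumption. Equality holds exactly for the majorities of an odd
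number of signed coordinates. The proof integrates the Margulis--Russo formula
along a path of product measures adapted to $f$. Writing
$\theta=\max_i|\hf_i|$, we deduce that the level-1 weight is always less than
$2/\pi+\theta^2/2$, where $1/2$ is optimal. For every odd $m$, majority on $m$
variables maximizes this weight among functions whose $\theta$ is no larger than
its own. Likewise, $m$ equal weights maximize the first absolute moment of a
normalized Rademacher sum with coefficients bounded by $m^{-1/2}$. We also give
a level-1 bound that accounts for the mean of $f$.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be uniform on $\{\pm1\}^n$. For
$f:\{\pm1\}^n\to[-1,1]$, write
\[
\hf_i=\E[f(X)X_i],\qquad W_1(f)=\sum_{i=1}^n\hf_i^{\,2},\qquad
\theta=\max_i|\hf_i|.
\]
On Gaussian space, a function bounded by $1$ has level-1 weight at most $2/\pi$.
Every odd majority on the cube exceeds this bound. The $\pi/2$ theorem
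\cite{KKMO}, \cite[Section 5.4]{OD} restores it for Boolean functions up to an
error $O(\theta)$. Yu \cite{Yu} recently proved that
\begin{equation}
W_1(f)\le\frac2\pi+C\theta^2\label{eq:yu}
\end{equation}
for sufficiently small $\theta$ and an unspecified constant $C$, and used
majority functions to show that the exponent $2$ cannot be raised.

We ask whether the error term comes only from measuring $(\hf_i)$ in the
Euclidean norm. Is there an explicit norm, nearly Euclidean on vectors with
small coordinates, for which the Gaussian bound holds exactly on the cube and
is attained by every majority? The answer is yes. Let $Z_1,\dots,Z_n$ be
independent standard Gaussians, and set
\[
N(a)=\E\Big(\sum_{i=1}^na_i^2Z_i^2\Big)^{1/2},\qquad a\in\R^n.
\]
Call $f$ an \emph{odd majority on $m$ variables} if
$f(x)=\sgn(\sum_{i\in B}\sigma_ix_i)$ for some signs $\sigma_i$ and some set $B$
of odd size $m$. Dictators are the case $m=1$.

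\begin{thm}[Exact $\pi/2$ Theorem]\label{thm:main}
For every $n\ge1$ and every $f:\{\pm1\}^n\to[-1,1]$,
\begin{equation}
\E\Big(\sum_{i=1}^n\hf_i^{\,2}Z_i^2\Big)^{1/2}\le\sqrt{\frac2\pi}.
\label{eq:main}
\end{equation}
Equality holds if and only if $f$ is an odd majority.
\end{thm}

To check that odd majorities give equality, define for real $s>0$
\begin{equation}
c(s)=\sqrt2\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)},\qquad
b(s)=\frac{\sqrt{2/\pi}}{c(s)},\qquad M(s)=s\,b(s)^2.\label{eq:cbM}
\end{equation}
Thus $c(s)$ is the mean of a chi variable with $s$ degrees of freedom. An odd
majority on $m$ variables has $m$ nonzero level-1 coefficients, each of modulus
$2^{1-m}\binom{m-1}{(m-1)/2}$. This number equals $b(m)$: both are $1$ at $m=1$,
and both are multiplied by $m/(m+1)$ when $m$ increases by $2$. Hence the
level-1 weight is $M(m)$, and the left side of \eqref{eq:main} is
$b(m)c(m)=\sqrt{2/\pi}$. This numerical identity is classical. It says that
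$\ell_1^m$ and $\ell_2^m$ have the same projection constant for odd $m$
\cite{Gr,Rut}.

Section~\ref{sec:weight} derives \eqref{eq:yu} from Theorem~\ref{thm:main}, for
all $\theta$ and with the best constant $C=1/2$. It also proves that each odd
majority is an exact maximizer of $W_1$ under its own bound on $\theta$.
Section~\ref{sec:khin} gives the corresponding results for Rademacher sums, and
Section~\ref{sec:mean} treats functions of given mean.

The closest earlier statement we know is Conjecture~1 of \cite{Thirty}. It
proposes that the odd majorities are exactly the maximizers of a certain
piecewise linear additive functional of the level-1 coefficients. We prove an
inequality of this kind for a smooth functional, but we do not prove the
conjecture itself; see Section~\ref{sec:weight}.

Our proof uses the Margulis--Russo formula \cite{Mar,Rus}. Integrating this
formula along the diagonal gives Owen's expression for the Shapley value
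\cite{Owen}. It is also a continuous form of the Sperner-type argument that
bounds the number of cube edges cut by a hyperplane \cite{ON}. We integrate
instead along a curve that depends on the coefficients of $f$, and pair each
edge with its antipodal edge.

\section{Preliminaries}

We collect integral formulas for $N$, some properties of the functions in
\eqref{eq:cbM}, and the form of the Margulis--Russo formula that we need.

\subsection{Integral Formulas}

For $a\in\R^n$, put $\Pi_a(t)=\prod_{j=1}^n(1+t^2a_j^2)^{-1/2}$.

\begin{lem}\label{lem:int}
For all $a\in\R^n$ and all $s,u>0$,
\begin{align}
\sqrt{\frac\pi2}\,N(a)
&=\int_0^\infty\frac{1-\Pi_a(t)}{t^2}\,dt
=\int_0^\infty\Pi_a(t)\sum_{i=1}^n\frac{a_i^2}{1+t^2a_i^2}\,dt,\label{eq:N}\\
\sqrt{\frac\pi2}\,u\,c(s)
&=\int_0^\infty\frac{1-(1+t^2u^2)^{-s/2}}{t^2}\,dt
=su\int_0^{\pi/2}\cos^sv\,dv.\label{eq:c}
\end{align}
\end{lem}

\begin{proof}
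For $r\ge0$, integration by parts gives
\[
\int_0^\infty\frac{1-e^{-t^2r^2/2}}{t^2}\,dt
=\int_0^\infty r^2e^{-t^2r^2/2}\,dt=\sqrt{\frac\pi2}\,r.
\]
So, for a random variable $R\ge0$ with $\Pi(t)=\E e^{-t^2R^2/2}$, Tonelli's
theorem yields
\[
\sqrt{\frac\pi2}\,\E R=\int_0^\infty\frac{1-\Pi(t)}{t^2}\,dt
=\int_0^\infty\frac{-\Pi'(t)}{t}\,dt.
\]
For $R^2=\sum_ia_i^2Z_i^2$ we have $\Pi=\Pi_a$, which proves \eqref{eq:N}. If
$R/u$ is a chi variable with $s$ degrees of freedom, then
$\Pi(t)=(1+t^2u^2)^{-s/2}$. This proves \eqref{eq:c}, after substituting
$tu=\tan v$ in the last integral.
\end{proof}

\subsection{The Mean of a Chi Variable}

The following facts are standard.

\begin{lem}\label{lem:c}
The function $b$ is a decreasing bijection from $[1,\infty)$ onto $(0,1]$, and
$M$ is strictly decreasing. For $s\ge1$,
\begin{equation}
c(s)^2>s-\frac12,\qquad c(s)^2=s-\frac12+O(1/s).\label{eq:half}
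\end{equation}
\end{lem}

\begin{proof}
The first integral in \eqref{eq:c} is strictly increasing in $s$, both for $u=1$
and for $u=s^{-1/2}$. Thus $c(s)$ and $c(s)/\sqrt s$ are strictly increasing.
Also $b(1)=1$, and $c(s)^2/s\to1$ by Stirling's formula. This proves the claims
about $b$ and $M$.

Let $r(s)=c(s)^2/(s-\frac12)$. Since $c(s+2)=c(s)(s+1)/s$,
\[
\frac{r(s+2)}{r(s)}=\frac{(s+1)^2(s-\frac12)}{s^2(s+\frac32)}
=1-\frac1{s^2(2s+3)}.
\]
Iterating and using $r(s+2k)\to1$, we obtain $1<r(s)=1+O(s^{-2})$.
\end{proof}

\subsection{Paths of Product Measures}

Extend $g:\{\pm1\}^n\to[-1,1]$ to $y\in[-1,1]^n$ by
$g(y)=\E[g(X)\prod_j(1+y_jX_j)]$. This is the expectation of $g$ under the
product measure with means $y_j$. In particular, $|g(y)|\le1$ and $g(0)=\E g$.
Define
\[
D_ig(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big),
\]
where $x^{i\to\pm1}$ is $x$ with its $i$th coordinate set to $\pm1$. Then
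$\E D_ig=\hg_i$. If $g$ is nondecreasing, then $D_ig\ge0$. If $g$ is odd, then
$D_ig$ is even.

\begin{lem}\label{lem:path}
Let $u_1(t),\dots,u_n(t)$ be real $C^1$ functions, and put
\[
\Psi(t)=g(\tanh u_1(t),\dots,\tanh u_n(t)).
\]
Then
\begin{equation}
\Psi'=\Big(\prod_{j=1}^n\sech u_j\Big)\sum_{i=1}^nu_i'\sech(u_i)\,
\E\Big[D_ig(X)\exp\Big(\sum_{j\ne i}u_jX_j\Big)\Big].\label{eq:path}
\end{equation}
\end{lem}

\begin{proof}
We have $\partial_ig(y)=\E[D_ig(X)\prod_{j\ne i}(1+y_jX_j)]$. Now apply the
chain rule and the identity $1+x\tanh u=e^{ux}\sech u$, valid for $x=\pm1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first pass from $f$ to a threshold function, then apply
Lemma~\ref{lem:path}, and finally examine equality.

After changing the signs of coordinates, we may assume that $a_i:=\hf_i\ge0$ for
all $i$. We may also assume that $a\ne0$. Define
\[
w_i=\int_0^\infty\Pi_a(t)\frac{a_i}{1+t^2a_i^2}\,dt,\qquad
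L(x)=\sum_{i=1}^nw_ix_i,\qquad g=\sgn L,
\]
with $\sgn0=0$. The function $g$ is odd and nondecreasing. By \eqref{eq:N} and
$|f|\le1$,
\begin{equation}
\sqrt{\frac\pi2}\,N(a)=\sum_iw_ia_i=\E[fL]\le\E|L|=\sum_iw_i\hg_i.
\label{eq:step1}
\end{equation}

Apply Lemma~\ref{lem:path} to $g$ with $u_j(t)=\arsinh(ta_j)$. Along this path,
\[
\sech u_j=(1+t^2a_j^2)^{-1/2},\qquad
u_j'\sech u_j=\frac{a_j}{1+t^2a_j^2}.
\]
Since $D_ig$ is even, averaging over $X$ and $-X$ replaces the exponential in
\eqref{eq:path} by a hyperbolic cosine. Since $D_ig\ge0$ and $\cosh\ge1$, we get
\begin{equation}
\begin{aligned}
\Psi'(t)&=\Pi_a(t)\sum_i\frac{a_i}{1+t^2a_i^2}\,
\E\Big[D_ig(X)\cosh\Big(\sum_{j\ne i}u_j(t)X_j\Big)\Big]\\
&\ge\Pi_a(t)\sum_i\frac{a_i\,\hg_i}{1+t^2a_i^2}.
\end{aligned}
\label{eq:step2}
\end{equation}
Now $\Psi(0)=\E g=0$ and $\Psi\le1$. Integrating over $t>0$ gives
\begin{equation}
\sum_iw_i\hg_i\le\int_0^\infty\Psi'(t)\,dt\le1.\label{eq:step3}
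\end{equation}
Together with \eqref{eq:step1}, this proves \eqref{eq:main}.

We have already seen that odd majorities give equality. Conversely, suppose that
equality holds in \eqref{eq:main}. Then it holds throughout \eqref{eq:step1} and
\eqref{eq:step3}. In particular, $f=g$ wherever $L\ne0$. By continuity,
\eqref{eq:step2} is an equality for every $t>0$.

Partition $\{j:a_j>0\}$ into classes according to the value of $a_j$. Suppose
that $D_ig(x)>0$ for some $i$ and $x$. Then $w_i>0$, hence $a_i>0$, and equality
in \eqref{eq:step2} forces
\[
\sum_{j\ne i}x_j\arsinh(ta_j)=0\qquad\text{for all }t>0.
\]
All odd Taylor coefficients of $\arsinh$ are nonzero, so
$\sum_{j\ne i}x_ja_j^{2k+1}=0$ for every $k\ge0$. By the Vandermonde
determinant, the signs $x_j$ with $j\ne i$ sum to zero within each class.
Therefore the class of $i$ has odd size, and every other class has even size.

Since $g$ is not constant, such a pair $(i,x)$ exists. It follows that exactly
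one class $B$ has odd size, and that $g$ depends only on the coordinates in $B$.
The weights $w_j$ with $j\in B$ are equal and positive. Given $x$, set all
coordinates outside $B$ equal to $\sgn(\sum_{j\in B}x_j)$. This does not change
$g(x)$, and it shows that $g(x)=\sgn(\sum_{j\in B}x_j)$. Hence $L$ never
vanishes, and $f=g$ is an odd majority.\qed

\section{Application to the Level-1 Weight}\label{sec:weight}

Comparing $N$ with simpler functions of the coefficients turns
Theorem~\ref{thm:main} into bounds of the usual kind. The comparisons below lose
nothing when all nonzero coefficients have the same modulus.

\subsection{The Best Constant and the Extremal Functions}

\begin{thm}[Extremality of Odd Majorities]\label{thm:weight}
Let $f:\{\pm1\}^n\to[-1,1]$ have $W_1(f)>0$.
\begin{enumerate}
\item[(a)] With $s=W_1(f)^2/\sum_i\hf_i^{\,4}$, we have $W_1(f)\le M(s)$.
Moreover,
\begin{equation}
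W_1(f)<\frac2\pi+\frac{\sum_i\hf_i^{\,4}}{2W_1(f)}
\le\frac2\pi+\frac{\theta^2}2.\label{eq:best}
\end{equation}
The coefficient $1/2$ cannot be lowered, even for Boolean functions with
arbitrarily small $\theta$.
\item[(b)] Let $m$ be odd. If $\theta\le b(m)$, then $W_1(f)\le M(m)$, with
equality if and only if $f$ is an odd majority on $m$ variables.
\item[(c)] For each $i$ with $\hf_i\ne0$, define the real number $s_i\ge1$ by
$b(s_i)=|\hf_i|$. Then
\begin{equation}
\sum_{i:\,\hf_i\ne0}\frac1{s_i}\le1,\label{eq:add}
\end{equation}
with equality if and only if $f$ is an odd majority.
\end{enumerate}
\end{thm}

The dimension $n$ is unrestricted in (b). For $m=3$ and Boolean $f$, the bound
in (b) follows from the estimate
$W_1(f)\le\frac34+\theta(\theta-\frac34)_+$ of \cite[(3.2)]{HO}. For
$\theta\ge1/2$, that estimate is better than $2/\pi+\theta^2/2$.

Part (a) also contains the Friedgut--Kalai--Naor theorem \cite{FKN}. Indeed,
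$M$ is decreasing, $M(1)=1$, and $M'(1)=1-2\log2<0$. So
$W_1(f)\ge1-\varepsilon$ with $\varepsilon$ small implies $s=1+O(\varepsilon)$,
and then $\theta^2\ge W_1(f)/s\ge1-O(\varepsilon)$.

Part (c) reads $\sum_iP(|\hf_i|)\le1$, where $P(0)=0$ and $P(b(s))=1/s$ for all
real $s\ge1$. The functional of \cite[Conjecture~1]{Thirty} has the same values
at odd integers $s$, but is interpolated linearly between the points $b(s)$.
Thus (c) establishes the proposed extremal property for the Gamma-function
interpolation. It does not settle the version with linear interpolation.

\subsection{Proof of Theorem \ref{thm:weight}}

Write $a_i=|\hf_i|$, $V=W_1(f)$, and $u=(\sum_ia_i^4/V)^{1/2}$. Then
$u\le\theta$ and $s=V/u^2\ge1$.

(a) For fixed $t$, the function
\[
x\longmapsto\frac{\log(1+t^2x)}x=\int_0^{t^2}\frac{dr}{1+rx}
\]
is convex on $[0,\infty)$. Jensen's inequality with weights $a_i^2/V$ gives
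\[
\sum_i\log(1+t^2a_i^2)\ge s\log(1+t^2u^2).
\]
By Lemma~\ref{lem:int} and Theorem~\ref{thm:main},
\begin{equation}
u\,c(s)\le N(a)\le\sqrt{2/\pi}.\label{eq:chain}
\end{equation}
Hence $u\le b(s)$ and $V=su^2\le M(s)$. By \eqref{eq:half},
\[
\frac2\pi\ge u^2c(s)^2>u^2\Big(s-\frac12\Big)=V-\frac{u^2}2,
\]
which is \eqref{eq:best}. For an odd majority on $m$ variables, the ratio
$(W_1-2/\pi)/\theta^2$ equals $m-c(m)^2$. As $m\to\infty$, this tends to $1/2$
while $\theta\to0$.

(b) Suppose that $\theta\le b(m)$ and $V\ge M(m)$. Then $s\ge V/\theta^2\ge m$,
so $V\le M(s)\le M(m)$. Thus $V=M(m)$, $s=m$, and $u=b(m)$. Both inequalities in
\eqref{eq:chain} are then equalities. By Theorem~\ref{thm:main}, $f$ is an odd
majority, and its number of variables is $s=m$. The converse was checked in the
introduction.

(c) We use the arithmetic--geometric mean argument of Haagerup \cite{Haa}. All
sums and products here run over the indices with $a_i>0$. Put
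$\sigma=\sum_i1/s_i$ and $q_i(t)=(1+t^2a_i^2)^{-s_i/2}$. By \eqref{eq:c} and the
definition of $s_i$,
\[
\int_0^\infty\frac{1-q_i(t)}{t^2}\,dt=\sqrt{\frac\pi2}\,a_i\,c(s_i)=1.
\]
If $\sigma\ge1$, then for $t>0$,
\[
\Pi_a(t)\le\Pi_a(t)^{1/\sigma}=\prod_iq_i(t)^{1/(\sigma s_i)}
\le\sum_i\frac{q_i(t)}{\sigma s_i},
\]
and the first inequality is strict if $\sigma>1$. By \eqref{eq:N}, it follows
that $N(a)\ge\sqrt{2/\pi}$, strictly if $\sigma>1$. Theorem~\ref{thm:main}
therefore excludes $\sigma>1$, and allows $\sigma=1$ only for odd majorities.
Conversely, an odd majority on $m$ variables contributes $m$ terms equal to
$1/m$ to \eqref{eq:add}.\qed

\section{Application to Khintchine's Inequality}\label{sec:khin}

In \cite{Yu}, the level-1 bound is deduced from an estimate for Rademacher sums.
Here the implication runs the other way.

\subsection{Rademacher Sums with Bounded Coefficients}

Let $W=\sum_iw_iX_i$ with $\norm w_2=1$. As in \cite{Yu}, let $G(\beta)$ be the
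supremum of $\E|W|$ over all $n$ and all such $w$ with
$\norm w_\infty\le\beta$.

\begin{thm}[Exact Upper Bounds for the First Moment]\label{thm:khin}
For every odd $m$,
\begin{equation}
G(m^{-1/2})=\E\left|\frac{X_1+\dots+X_m}{\sqrt m}\right|=\sqrt{M(m)}.
\label{eq:G}
\end{equation}
For every $0<\beta\le1$,
\begin{equation}
G(\beta)^2\le\frac2\pi+\Big(1-\frac2\pi\Big)\beta^2,\label{eq:G2}
\end{equation}
with equality at $\beta=1$.
\end{thm}

The square root of the right side of \eqref{eq:G2} is convex in $\beta$. Hence
\eqref{eq:G2} strengthens the upper bound
$\sqrt{2/\pi}+(1-\sqrt{2/\pi})\beta$ of K\"onig, Sch\"utt, and
Tomczak-Jaegermann \cite{KST} on the whole range. Since $G$ is nondecreasing,
\eqref{eq:G} and \eqref{eq:half} also give
$G(\beta)=\sqrt{2/\pi}\,(1+\beta^2/4+O(\beta^4))$ as $\beta\to0$. In the
opposite direction, Haagerup's argument \cite{Haa} shows that for even $m$, the
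minimum of $\E|W|$ subject to $\norm w_\infty\le m^{-1/2}$ is attained by $m$
equal weights.

\subsection{Proof of Theorem \ref{thm:khin}}

We may assume that $w_1\ge\dots\ge w_n>0$. Let $(p_A)$ be any probability
distribution on the nonempty subsets of $\{1,\dots,n\}$ such that
\begin{equation}
w_i^2=\sum_{A\ni i}\frac{p_A}{|A|}\qquad\text{for all }i.\label{eq:mix}
\end{equation}
We claim that
\begin{equation}
(\E|W|)^2\le\sum_Ap_AM(|A|).\label{eq:claim}
\end{equation}

Let $a_i=\E[X_i\sgn W]\ge0$ and $r_i=a_i/w_i$. Define
\[
\bar r_A=\frac1{|A|}\sum_{i\in A}r_i,\qquad
R_A=\Big(\frac1{|A|}\sum_{i\in A}r_i^2Z_i^2\Big)^{1/2}.
\]
By \eqref{eq:mix},
\[
\E|W|=\sum_ir_iw_i^2=\sum_Ap_A\bar r_A,\qquad
\sum_ia_i^2Z_i^2=\sum_Ap_AR_A^2.
\]
The norm $N$ is invariant under permutations of coordinates. Averaging over the
permutations of $A$ therefore gives $\E R_A\ge\bar r_A\,c(|A|)/\sqrt{|A|}$. By
Theorem~\ref{thm:main} and Jensen's inequality for the weighted Euclidean norm,
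\[
\frac2\pi\ge\Big[\E\Big(\sum_Ap_AR_A^2\Big)^{1/2}\Big]^2
\ge\sum_Ap_A(\E R_A)^2\ge\frac2\pi\sum_A\frac{p_A\bar r_A^{\,2}}{M(|A|)}.
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:claim}.

If $\norm w_\infty\le m^{-1/2}$, then $(mw_i^2)_i$ belongs to the polytope
$\{x\in[0,1]^n:\sum_ix_i=m\}$. The vertices of this polytope are the indicators
of sets of size $m$. So \eqref{eq:mix} holds for a distribution supported on
such sets, and \eqref{eq:claim} gives $\E|W|\le\sqrt{M(m)}$. For odd $m$ we have
$\E|X_1+\dots+X_m|=m\,b(m)$, so equal weights attain this bound. This proves
\eqref{eq:G}.

For general $w$, give the set $\{1,\dots,k\}$ the probability
$p_k=k(w_k^2-w_{k+1}^2)$, where $w_{n+1}=0$. Then \eqref{eq:mix} holds, and
$\sum_kp_k/k=w_1^2$. To prove \eqref{eq:G2}, it thus suffices to check that
\[
k\Big(M(k)-\frac2\pi\Big)\le1-\frac2\pi\qquad\text{for all integers }k\ge1.
\]
For $k=1,2,3,4$, this follows from the values
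$M(k)=1,\ 8/\pi^2,\ 3/4,\ 64/(9\pi^2)$. For $k\ge5$, \eqref{eq:half} bounds the
left side by
\[
\frac2\pi\cdot\frac{k}{2k-1}\le\frac{10}{9\pi}<1-\frac2\pi.
\]
Equality at $\beta=1$ is the case $m=1$ of \eqref{eq:G}.\qed

\section{Extension to Functions of Given Mean}\label{sec:mean}

A different path in Lemma~\ref{lem:path} allows us to replace $2/\pi$ by the
level-1 weight of the Gaussian half-space with the same mean as $f$.

\subsection{The Gaussian Profile with a Quadratic Error}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution
function.

\begin{thm}[Level-1 Bound at Every Mean]\label{thm:mean}
Let $f:\{\pm1\}^n\to[-1,1]$ have $\theta>0$, and define $h\in\R$ by
$\E f=2\Phi(h)-1$. Then
\begin{equation}
\theta\,c\big(W_1(f)/\theta^2\big)\le2\varphi(h).\label{eq:mean}
\end{equation}
Consequently,
\begin{equation}
W_1(f)<\frac2\pi e^{-h^2}+\frac{\theta^2}2.\label{eq:mean2}
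\end{equation}
\end{thm}

Odd majorities give equality in \eqref{eq:mean}. The coefficient $1/2$ in
\eqref{eq:mean2} is optimal at $h=0$ by Theorem~\ref{thm:weight}. We do not
claim that it is optimal for other $h$. Indeed, for Boolean $f$ and sufficiently
large $|h|$, Yu \cite[Theorem~5]{YuAvg} showed that no error term is needed.

\subsection{Proof of Theorem \ref{thm:mean}}

We first find a substitute for the inequality $\cosh\ge1$. The function
$I=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at the endpoints.
Its tangent at $\Phi(h)$ therefore provides $\alpha_-,\alpha_+\ge0$ such that
\begin{equation}
I(p)\le\alpha_-p+\alpha_+(1-p)\qquad(0\le p\le1),\label{eq:tan}
\end{equation}
with equality at $p=\Phi(h)$. Suppose that $k(t)=\E e^{-Tt^2/2}$ for a positive
random variable $T$. We claim that for every $y\in\R$,
\begin{equation}
\alpha_-\int_{-\infty}^0e^{ty}k(t)\,dt+\alpha_+\int_0^\infty e^{ty}k(t)\,dt
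\ge\sqrt{\frac2\pi}\int_0^\infty k(t)\,dt.\label{eq:mixture}
\end{equation}
By Tonelli's theorem, we may take $T$ constant. With $z=y/\sqrt T$, the left side
equals
\[
T^{-1/2}\,\frac{\alpha_-\Phi(-z)+\alpha_+\Phi(z)}{\varphi(z)},
\]
and the right side equals $T^{-1/2}$. So \eqref{eq:mixture} is \eqref{eq:tan} at
$p=\Phi(-z)$.

Assume again that $a_i:=\hf_i\ge0$, and put
\[
k_i(t)=\sech(ta_i)\prod_{j=1}^n\sech(ta_j),\qquad
w_i=a_i\int_0^\infty k_i(t)\,dt,\qquad L(x)=\sum_iw_ix_i.
\]
Recall that $\sech t=\E e^{-\tau t^2/2}$, where $\tau$ is the exit time of
standard Brownian motion from $(-1,1)$. Taking independent copies of $\tau$
shows that \eqref{eq:mixture} applies to every $k_i$.

Choose a threshold $r$ and a constant $\gamma\in[-1,1]$ so that the function
\[
g=\mathbf 1_{\{L>r\}}-\mathbf 1_{\{L<r\}}+\gamma\mathbf 1_{\{L=r\}}
\]
has the same mean as $f$. Then $g$ is nondecreasing. Since $(g-f)(L-r)\ge0$
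pointwise, we have $\sum_iw_i\hg_i\ge\sum_iw_ia_i$. Lemma~\ref{lem:path} with
$u_j(t)=ta_j$ gives
\[
\Psi'(t)=\sum_ia_ik_i(t)\,\E\big[D_ig(X)e^{tY_i}\big],\qquad
Y_i=\sum_{j\ne i}a_jX_j.
\]
Because $|\Psi|\le1$ and $\Psi(0)=2\Phi(h)-1$,
\[
\int_{-\infty}^0\Psi'\le2\Phi(h),\qquad\int_0^\infty\Psi'\le2(1-\Phi(h)).
\]
Multiply these inequalities by $\alpha_-$ and $\alpha_+$ and add them. Using the
equality case of \eqref{eq:tan}, and \eqref{eq:mixture} at each value of $Y_i$,
we obtain
\begin{equation}
2\varphi(h)\ge\sqrt{\frac2\pi}\sum_iw_i\hg_i
\ge\sqrt{\frac2\pi}\int_0^\infty\sum_ia_i^2k_i(t)\,dt.\label{eq:lin}
\end{equation}

It remains to estimate this integral. Let $s=W_1(f)/\theta^2\ge1$, and define
\[
\Lambda(t)=\sum_j\log\cosh(ta_j),\qquad
v(t)=\frac1{s\theta}\int_0^t\sum_ia_i^2\sech(xa_i)\,dx.
\]
The function $v$ is strictly increasing. Since $a_i\le\theta$,
\[
v(t)\ge\int_0^t\theta\sech(x\theta)\,dx=\arctan\sinh(t\theta)\qquad(t\ge0).
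\]
In particular, $v$ takes every value in $[0,\pi/2)$. Convexity of $\sinh$ on
$[0,\infty)$ gives $\sinh(ta_i)\le(a_i/\theta)\sinh(t\theta)$. Thus, as long as
$v(t)<\pi/2$,
\[
\Lambda'(t)=\sum_ia_i\sech(ta_i)\sinh(ta_i)
\le s\,v'(t)\sinh(t\theta)\le s\,v'(t)\tan v(t).
\]
Integration shows that $e^{-\Lambda(t)}\ge\cos^sv(t)$ on this interval. By
\eqref{eq:c},
\[
\int_0^\infty\sum_ia_i^2k_i(t)\,dt=s\theta\int_0^\infty e^{-\Lambda(t)}v'(t)\,dt
\ge s\theta\int_0^{\pi/2}\cos^sv\,dv=\sqrt{\frac\pi2}\,\theta\,c(s).
\]
Substitution into \eqref{eq:lin} proves \eqref{eq:mean}. Squaring and applying
\eqref{eq:half} gives \eqref{eq:mean2}.\qed

\end{document}
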